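# False local minima of the prediction error criterion for state-space networks with tree topology

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we ask how the excitation and measurement pattern (EMP) affects the local minima of the prediction error criterion. We consider trees whose modules are scalar gains with unit delay, driven by uncorrelated white inputs. For every valid EMP, we show that the asymptotic criterion has a false local minimum if and only if an explicit polynomial is positive at some internal node that is both excited and measured. Minimal EMPs thus never have false local minima, whereas one additional sensor can create them. We show that there can be exponentially many, and we determine exactly when the gradient flow converges to the true parameters from every initial condition. When the polynomial is negative at all such nodes, in particular for minimal EMPs, we prove that the criterion built from noisy ergodic data almost surely has a single local minimum for all sufficiently long records. Exact thresholds are provided for fully symmetric branches and crosses.

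## 1. Introduction

The identification of a dynamic network (Van den Hof et al., 2013) starts with the choice of the nodes to be excited and of those to be measured. This choice is known as an Excitation and Measurement Pattern (EMP). Bazanella et al. (2019) characterized the EMPs that make a tree identifiable. Mapurunga and Bazanella (2021) compared the cheapest EMPs, called minimal, by their accuracy on branches and cycles, and Mapurunga and Bazanella (2026) carried this comparison over to trees.

These comparisons rest on the Cramér–Rao bound, which describes the global minimizer of the prediction error criterion. The criterion is not convex, and its shape also depends on the EMP. This raises a question that, to our knowledge, has not been posed: *for which EMPs does the criterion of a tree have false local minima?*

For single systems, false minima are a classical subject. Uniqueness results go back to Åström and Söderström (1974) and Söderström (1975). Eckhard et al. (2013) gave sufficient conditions for avoiding false minima through the input spectrum, and Simpson and Diehl (2026) obtained asymptotic unimodality for the estimation of a Kalman gain. For networks, the risk of false minima has been pointed out (Galrinho et al., 2018; da Mata et al., 2026), but we know of no condition that decides when they occur.

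The closest mathematical results concern matrix factorization. Linear neural networks have no false minima under standard assumptions (Baldi and Hornik, 1989; Kawaguchi, 2016; Laurent and von Brecht, 2018), but they are excited only at the first layer and measured only at the last. For a minimal EMP and nonzero parameters, our criterion can be read as a rank-one matrix completion cost. In matrix completion, Ge et al. (2016) excluded false minima under random sampling and regularization. Yalcin et al. (2022) constructed sampling patterns with exponentially many false minima, and showed that additional observations can create them. A node that is both excited and measured forces a row factor to be the reciprocal of a column factor, and these results do not cover such a constraint.

In this work we answer the question for all state-space trees, all valid EMPs and all parameter values. The framework is given in Sections 2 and 3. We solve the three-node branch in Section 4, and in Section 5 we show that every internal node of a tree behaves as such a branch. The main result, a necessary and sufficient condition for false minima, is presented in Section 6 along with a lower bound on their number. Global convergence is characterized in Section 7, and finite noisy records are treated in Section 8. Section 9 applies the results to specific trees, and Section 10 concludes.

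## 2. Dynamic Networks Setting

We adopt the model of Mapurunga and Bazanella (2026):
$$
w(t)=A^0w(t-1)+Br(t),\qquad y(t)=Cw(t)+e(t).
$$
Here $w(t)\in\mathbb R^n$ collects the node signals, $r$ the known inputs and $e$ the measurement noise. The matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. These two sets form the EMP.

The digraph $\mathcal G=(\mathcal V,\mathcal E)$ has an edge $(u,v)$ exactly when $a^0_{vu}\ne0$. Throughout, $\mathcal G$ is a known *tree*: it has $n\geq2$ nodes, and it is connected and acyclic once the directions are ignored. Any number of sources and sinks is allowed, and the remaining nodes form the set $\mathcal I$ of internal nodes. We write $i\prec j$ if there is a directed path of positive length from $i$ to $j$. This path is unique, and $d_{ji}$ denotes its length, with $d_{jj}=0$.

An EMP is *valid* if it makes the network generically identifiable. It is *minimal* if $|\mathcal B|+|\mathcal C|$ is smallest among the valid EMPs.

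**Proposition 2.1** (Bazanella et al., 2019). *An EMP for a tree is valid if and only if every source is excited, every sink is measured, and $\mathcal B\cup\mathcal C=\mathcal V$.*

**Definition 2.1.** A *double node* is an internal node that is both excited and measured. The set of double nodes is denoted by $\mathcal D$.

Minimal EMPs have no double nodes. All EMPs considered below are valid.

## 3. Network Identification

We make the following assumptions, of which the second is needed only in Section 8:

(a) the signals $r_i$ and $e_j$ are mutually uncorrelated, zero-mean and white, with variances $\sigma_i>0$ and $\lambda_j>0$;

(b) their sample second moments, at every lag, converge almost surely to their expected values.

Let $\theta\in\mathbb R^{n-1}$ collect the parameters $a_{vu}$, with true value $\theta^0$. Let $T_{ji}(\theta)$ be the product of the parameters along the path from $i$ to $j$, with $T_{jj}=1$. The Prediction Error Method (Ljung, 1999) minimizes
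$$
V_N(\theta)=\frac1N\sum_{t=1}^N\sum_{j\in\mathcal C}\frac1{\lambda_j}\Big(y_j(t)-\sum_{i\in\mathcal B,\ i\preceq j}T_{ji}(\theta)\,r_i(t-d_{ji})\Big)^2 .
$$
We reserve the word *pair* for the elements of $\Pi=\{(i,j):i\in\mathcal B,\ j\in\mathcal C,\ i\prec j\}$. By (a), $\mathbb E V_N=|\mathcal C|+V$, where
$$
V(\theta)=\sum_{(i,j)\in\Pi}\frac{\sigma_i}{\lambda_j}\big(T_{ji}(\theta)-T_{ji}(\theta^0)\big)^2
$$
is the asymptotic criterion. A stationary point or a local minimum of $V$, strict or not, is called *false* if it differs from $\theta^0$.

The answer to our question will be stated in terms of the following quantities.

**Definition 3.1.** For a double node $v$, let
$$
\alpha_v=\frac1{\sigma_v}\sum_{i\in\mathcal B,\ i\prec v}\sigma_i\,T_{vi}(\theta^0)^2,\qquad
\beta_v=\lambda_v\sum_{j\in\mathcal C,\ j\succ v}\frac{T_{jv}(\theta^0)^2}{\lambda_j},
$$
and let $\Delta_v=\Delta(\alpha_v,\beta_v)$, where
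$$
\Delta(\alpha,\beta)=27\alpha^2\beta^2-288\,\alpha\beta-256\,(1+\alpha+\beta).
$$

The number $\alpha_v$ compares the power arriving at $v$ from upstream with the power injected at $v$. Dually, $\beta_v$ compares how well $v$ is seen by the downstream sensors with how well it is seen by its own.

We will use the following *monotonicity*: for $\alpha,\beta>0$, the ratio $\Delta(\alpha,\beta)/(\alpha\beta)^2$ is strictly increasing in each argument. Together with $\Delta(\alpha,\alpha)=(\alpha-4)(3\alpha+4)^3$ and $\alpha+\beta\ge2\sqrt{\alpha\beta}$, it gives
$$
\alpha\beta\le16\ \Rightarrow\ \Delta\le0,\qquad\quad \min(\alpha,\beta)>4\ \Rightarrow\ \Delta>0. \tag{1}
$$
The first implication also holds with both inequalities strict.

Before the analysis, let us normalize the problem. Put $x_{vu}=a_{vu}/a^0_{vu}$ on each edge, so that $\theta^0$ becomes the all-ones vector $\mathbf 1$. Let the *gain* $x_{ji}$ be the product of these variables along the path from $i$ to $j$, with $x_{jj}=1$. Since $\mathcal G$ is a tree, there are nonzero numbers $z^0_v$ with $a^0_{vu}=z_v^0/z_u^0$. Set $s_i=\sigma_i/(z_i^0)^2$ on $\mathcal B$ and $m_j=(z^0_j)^2/\lambda_j$ on $\mathcal C$, and let these weights be zero elsewhere. Then
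$$
V(x)=\sum_{i\prec j}s_im_j(x_{ji}-1)^2 . \tag{2}
$$
With $P_v=\sum_{i\prec v}s_i$ and $Q_v=\sum_{j\succ v}m_j$, we have $\alpha_v=P_v/s_v$ and $\beta_v=Q_v/m_v$.

Let $\pi(x)=(x_{ji})_{(i,j)\in\Pi}$. If this vector has no zero entry, it determines $x$. To see this, take an edge $(u,v)$. Let $i=u$ if $u$ is excited, and otherwise let $i\prec u$ be a source. Let $j=v$ if $v$ is measured, and otherwise let $j\succ v$ be a sink. Then
$$
x_{vu}=\frac{x_{ji}}{x_{jv}\,x_{ui}}, \tag{3}
$$
and by Proposition 2.1 each factor on the right is an entry of $\pi(x)$ or an empty product. Hence $\mathbf 1$ is the only zero of $V$. Moreover, the Jacobian of $\pi$ is injective at $\mathbf 1$, so the Hessian of $V$ is positive definite there.

We call $x$ *regular* if none of its entries is zero. For $\phi\in\mathbb R^{\mathcal V}$, define the rescaled point $x^\phi$ by $x^\phi_{vu}=x_{vu}\mathrm e^{\phi_v-\phi_u}$. Its gains are $x_{ji}\mathrm e^{\phi_j-\phi_i}$. Around a regular point, the vectors $\phi$ modulo constants are local coordinates.

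## 4. The Three-Node Branch

The smallest network with a double node is the branch $1\to2\to3$. With $\xi=x_{21}$ and $\eta=x_{32}$, its criterion is a positive multiple of
$$
f_{\alpha,\beta}(\xi,\eta)=\frac{(\xi-1)^2}{\beta}+\frac{(\eta-1)^2}{\alpha}+(\xi\eta-1)^2 .
$$

**Lemma 4.1.** *Let $\alpha,\beta>0$ and $\Delta=\Delta(\alpha,\beta)$.*

1. *If $\Delta<0$, the only stationary point of $f_{\alpha,\beta}$ is $(1,1)$.*
2. *If $\Delta=0$, there is exactly one other stationary point, and it is not a local minimum.*
3. *If $\Delta>0$, there are exactly two others, a saddle and a strict local minimum. This minimum depends continuously on $(\alpha,\beta)$ and has $\xi,\eta<0$.*
4. *If $\min(\alpha,\beta)>4$, then at this minimum the number $\tau=1-\xi\eta$ satisfies*
$$
0<\tau<3/\min(\alpha,\beta),\qquad |\xi|\le\beta\tau,\qquad|\eta|\le\alpha\tau .
$$

*Proof.* Put $\gamma=\alpha\beta$ and $\tau=1-\xi\eta$. The stationarity equations are
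$$
\xi=1+\beta\tau\eta,\qquad\eta=1+\alpha\tau\xi . \tag{4}
$$
If $\tau=0$ we obtain $(1,1)$. If $\tau<0$, then $\xi\eta>1$. This is impossible, because (4) gives $\xi,\eta<1$ when both are positive and $\xi>1$ when both are negative.

Let $\tau>0$. If one variable is nonnegative, then (4) makes both at least $1$, which contradicts $\tau>0$. Hence $\xi,\eta<0$. Elimination in (4) gives
$$
\xi(1-\gamma\tau^2)=1+\beta\tau,\qquad\eta(1-\gamma\tau^2)=1+\alpha\tau ,
$$
so $\tau>\gamma^{-1/2}$. The false stationary points therefore correspond bijectively to the zeros in $(\gamma^{-1/2},\infty)$ of
$$
(1-\tau)(\gamma\tau^2-1)^2-(1+\alpha\tau)(1+\beta\tau)=\tau\,h(\tau), \tag{5}
$$
where $h(\tau)=\gamma\tau(\gamma\tau^2-3)-(\gamma\tau^2-1)^2-\alpha-\beta$. Direct computation yields
$$
h(\gamma^{-1/2})<0,\qquad h'(\tau)=\gamma(\gamma\tau^2-1)(3-4\tau),\qquad h(3/4)=\Delta/256 .
$$
If $\gamma\le16/9$, then $\Delta<0$ and $h$ is decreasing on the interval, so it has no zero. Otherwise $h$ increases up to $\tau=3/4$ and then decreases to $-\infty$. It then has no zero if $\Delta<0$, the single zero $3/4$ if $\Delta=0$, and a simple zero on each side of $3/4$ if $\Delta>0$. Simple zeros depend continuously on $(\alpha,\beta)$.

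At a false stationary point, (4) shows that half the Hessian has the diagonal entries
$$
\frac1\beta+\eta^2=\frac{\eta(1-\eta)}{\xi-1},\qquad\frac1\alpha+\xi^2=\frac{\xi(1-\xi)}{\eta-1},
$$
and its off-diagonal entry is $2\xi\eta-1$. Its determinant is thus $(1-\tau)-(1-2\tau)^2=\tau(3-4\tau)$. The smaller zero gives a strict minimum and the larger one a saddle. This proves items 1 and 3.

Suppose that $\Delta=0$ and that the false stationary point is a local minimum. Being an isolated stationary point, it is a strict minimum. A nearby local minimum then exists for slightly smaller $\alpha$, where $\Delta<0$ by monotonicity. This contradicts item 1 and proves item 2.

For item 4, take $\tau_0=3/\min(\alpha,\beta)<3/4$. Since $\alpha\tau_0\geq 3$ and $\beta\tau_0\ge3$,
$$
(1+\alpha\tau_0)(1+\beta\tau_0)\le\tfrac{16}9\gamma\tau_0^2,\qquad(\gamma\tau_0^2-1)^2\ge\tfrac{64}9\gamma\tau_0^2 .
$$
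By (5) we get $h(\tau_0)>0$, so the smaller zero lies below $\tau_0$. Finally, (4) gives $|\eta|\le\eta(\eta-1)=\alpha\tau(1-\tau)$, and likewise for $\xi$. ∎

As an example, take unit variances and $a^0_{21}=a^0_{32}=2.5$. Then
$$
V=(a_{21}-2.5)^2+(a_{32}-2.5)^2+(a_{21}a_{32}-6.25)^2
$$
has a false minimum at $(-2,-2)$ and a saddle at $(-0.5,-0.5)$. The false model has the wrong sign at node 2, while it still reproduces the signal that passes through this node fairly well.

## 5. Computing the Stationary Points for Tree Networks

We now reduce a general tree to three-node problems. Define
$$
U_v=\sum_{i\preceq v}s_ix_{vi}^2,\quad\bar U_v=\sum_{i\preceq v}s_ix_{vi},\quad
W_v=\sum_{j\succeq v}m_jx_{jv}^2,\quad\bar W_v=\sum_{j\succeq v}m_jx_{jv}.
$$
The paths through an edge $(u,v)$ join the nodes $i\preceq u$ to the nodes $j\succeq v$. Therefore
$$
\frac12\frac{\partial V}{\partial x_{vu}}=x_{vu}U_uW_v-\bar U_u\bar W_v . \tag{6}
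$$
For an internal node $v$ and $P,Q>0$, let
$$
\Phi_v(\xi,\eta;P,Q)=m_vP(\xi-1)^2+s_vQ(\eta-1)^2+PQ(\xi\eta-1)^2 .
$$
If $s_vm_v>0$, this function equals $PQ\,f_{P/s_v,\,Q/m_v}$.

In the next lemma, an internal node is allowed to have $s_v=m_v=0$.

**Lemma 5.1.** *Consider (2) on a tree with nonnegative weights, such that $s_v>0$ at the sources and $m_v>0$ at the sinks. Let $x$ be a regular stationary point, and put $\xi_v=\bar W_v/W_v$ and $\eta_v=\bar U_v/U_v$. Then $\eta_v=1$ at the sources, $\xi_v=1$ at the sinks, and*
$$
x_{ji}=\xi_j\eta_i\prod_{i\prec l\prec j}\xi_l\eta_l\qquad\text{for all } i\prec j. \tag{7}
$$
*For each internal node $v$ there are $\tilde P_v\in(0,P_v]$ and $\tilde Q_v\in(0,Q_v]$ such that $(\xi_v,\eta_v)$ is a stationary point of $\Phi_v(\cdot,\cdot\,;\tilde P_v,\tilde Q_v)$ with nonzero coordinates. It is a local minimum of this function if $x$ is a local minimum of $V$.*

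*Proof.* Regularity gives $U_v,W_v>0$, and the values at sources and sinks are immediate. By (6), $x_{vu}=\xi_v\eta_u$ on every edge. This gives (7) and shows that all factors appearing in it are nonzero.

For an internal node $v$, put
$$
\tilde P_v=\sum_{(u,v)\in\mathcal E}\frac{\bar U_u^2}{U_u}>0,\qquad\tilde Q_v=\sum_{(v,l)\in\mathcal E}\frac{\bar W_l^2}{W_l}>0 .
$$
The Cauchy–Schwarz inequality gives $\bar U_u^2/U_u\le\sum_{i\preceq u}s_i$. The sets $\{i:i\preceq u\}$ of distinct in-neighbors $u$ are disjoint, so $\tilde P_v\le P_v$. Dually, $\tilde Q_v\le Q_v$.

Now vary only the edges at $v$, setting $x_{vu}=\xi\eta_u$ and $x_{lv}=\xi_l\eta$ with $(\xi,\eta)$ free. This plane passes through $x$ at $(\xi_v,\eta_v)$. On it we have
$$
\sum_{i\prec v}s_ix_{vi}=\xi\tilde P_v,\quad\sum_{i\prec v}s_ix_{vi}^2=\xi^2\tilde P_v,\quad
\sum_{j\succ v}m_jx_{jv}=\eta\tilde Q_v,\quad\sum_{j\succ v}m_jx_{jv}^2=\eta^2\tilde Q_v .
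$$
Summing (2) over the paths that end at, start at, or pass through $v$ shows that $V=\Phi_v(\xi,\eta;\tilde P_v,\tilde Q_v)+\text{const}$ on the plane. The remaining claims follow. ∎

The inequalities $\tilde P_v\le P_v$ and $\tilde Q_v\le Q_v$ are the key point. By monotonicity, errors elsewhere in the tree cannot push a node above its threshold. Discarding inputs and sensors cannot do so either, as we show next. For $K\subseteq\mathcal V$, let $V^K$ be the part of (2) with $i,j\in K$.

**Lemma 5.2.** *Let $x$ be regular and $K\subseteq\mathcal V$. Suppose that either*

1. *$\Delta_v<0$ for all $v\in\mathcal D$, and $x$ is a stationary point of $V^K$; or*
2. *$\Delta_v\le0$ for all $v\in\mathcal D$, and $x$ is a local minimum of $V^K$.*

*Then $x_{ji}=1$ for every pair with both ends in $K$.*

*Proof.* Set the weights outside $K$ to zero, and delete the edges that do not lie on the path of a pair within $K$. Then $V^K$ is a sum of criteria in disjoint variables, one for each remaining subtree with at least one edge. In each subtree the sources have $s_v>0$ and the sinks have $m_v>0$, so Lemma 5.1 applies.

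We claim that every internal node $v$ of a subtree satisfies
$$
\xi_v\eta_v=1,\qquad s_v(\eta_v-1)=0,\qquad m_v(\xi_v-1)=0. \tag{8}
$$
If $m_v=0$, then $\partial\Phi_v/\partial\xi=0$ and $\eta_v\neq0$ give $\xi_v\eta_v=1$. The equation $\partial\Phi_v/\partial\eta=0$ then gives (8). The case $s_v=0$ is dual.

If $s_vm_v>0$, then $v$ is a double node of the original tree, with $\tilde P_v/s_v\le\alpha_v$ and $\tilde Q_v/m_v\le\beta_v$. Monotonicity and Lemma 4.1 give $(\xi_v,\eta_v)=(1,1)$ under either hypothesis.

By (7) and (8), $x_{ji}=1$ whenever $s_im_j>0$. ∎

It remains to deal with points that are not regular. For any $x$, let $Z$ be the set of edges on which $x$ vanishes, and let $\hat x$ be obtained by replacing these zeros by ones. Write $\hat x_{vu}=z_v/z_u$ with all $z_v\ne0$.

Join the two ends of every pair with nonzero gain, and call the connected components of the resulting graph on $\mathcal V$ the *clusters* of $x$. Each cluster lies in one component of the forest $\mathcal G-Z$. Hence a pair within a cluster has gain $z_j/z_i\neq0$, and every other pair has gain zero.

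The proof below moves along a family of points with the same cost, a device used for linear neural networks by Kawaguchi (2016) and by Laurent and von Brecht (2018).

**Lemma 5.3.** *Let $F$ be a differentiable function on $\mathbb R^\Pi$. Suppose that $\pi(x)$ is nonnegative and has at least one zero entry, and that $g=\nabla F(\pi(x))$ is negative at every such entry. Then $x$ is not a local minimum of $F\circ\pi$.*

*Proof.* For each pair, let $Z_{ji}$ be the set of edges of $Z$ on its path. Choose $Y$ minimal under inclusion among the nonempty sets $Z_{ji}$, and let $\Pi_Y$ be the set of pairs with $Z_{ji}=Y$.

Replace the entries of $x$ on $Y$ by small numbers with product $\delta$, and then rescale by a small $\phi$ that is constant on clusters. By the minimality of $Y$, only the entries of $\pi(x)$ in $\Pi_Y$ change. They become $\delta\,(z_j/z_i)\,\mathrm e^{\phi_j-\phi_i}$. If $x$ is a local minimum, the derivative of the cost with respect to $\delta$ must vanish at $\delta=0$. Thus, for all such $\phi$,
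$$
\sum_{(i,j)\in\Pi_Y}g_{ji}\,\frac{z_j}{z_i}\,\mathrm e^{\phi_j-\phi_i}=0 .
$$
Each pair in this sum goes from a cluster $K$ to a different cluster $L$, and the functions $\mathrm e^{\phi_L-\phi_K}$ with $K\ne L$ are linearly independent. So the part of the sum belonging to each $(K,L)$ vanishes.

However, $z$ has constant sign on each cluster, because the nonzero entries of $\pi(x)$ are positive. The terms belonging to one $(K,L)$ are therefore nonzero and of equal sign. Since $\Pi_Y\neq\emptyset$, this is a contradiction. ∎

## 6. Exciting and Measuring?

We can now say exactly when exciting and measuring the same node produces a false minimum.

**Theorem 6.1.** *Consider any tree with a valid EMP, under assumption (a). The criterion $V$ has a false local minimum if and only if some double node $v$ satisfies*
$$
27\alpha_v^2\beta_v^2>288\,\alpha_v\beta_v+256\,(1+\alpha_v+\beta_v).
$$
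*For each such node there is a strict local minimum at which the modules incident to $v$ have the wrong sign and all other modules have their true values.*

*Proof.* Suppose first that $\Delta_v\le0$ for all $v\in\mathcal D$. Let $x$ be a local minimum, and let $K$ be one of its clusters. Pairs with exactly one end in $K$ have zero gain. Hence, for $\phi$ supported on $K$,
$$
V(x^\phi)=V^K(\hat x^\phi)+\text{const}. \tag{9}
$$
Since $V^K(\hat x^\phi)$ does not depend on the entries of $\phi$ outside $K$, the regular point $\hat x$ is a local minimum of $V^K$. By Lemma 5.2, all pairs within $K$ have gain one. Thus every entry of $\pi(x)$ is $0$ or $1$. Lemma 5.3, with $g_{ji}=-2s_im_j$ at the zero entries, excludes the zeros. By (3), $x=\mathbf 1$.

For the converse, let $v$ be any internal node and define
$$
\bar\xi(x)=\frac1{P_v}\sum_{i\prec v}s_ix_{vi},\qquad\bar\eta(x)=\frac1{Q_v}\sum_{j\succ v}m_jx_{jv}.
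$$
With the weights $s_im_j$, the mean gains of the pairs that end at, start at, and pass through $v$ are $\bar\xi$, $\bar\eta$ and $\bar\xi\bar\eta$, respectively. Let $\ell_{ji}(x)$ be the corresponding mean on these three groups, and let $\ell_{ji}=1$ for all other pairs. Separating the mean from the deviations in each group gives the identity
$$
V(x)=\Phi_v(\bar\xi,\bar\eta;P_v,Q_v)+\sum_{(i,j)\in\Pi}s_im_j(x_{ji}-\ell_{ji})^2 . \tag{10}
$$
Let $x[\xi,\eta]$ be the point that equals $\xi$ on the edges entering $v$, $\eta$ on those leaving $v$, and $1$ elsewhere. At this point $(\bar\xi,\bar\eta)=(\xi,\eta)$, and the last sum in (10) vanishes.

Now let $v\in\mathcal D$ have $\Delta_v>0$, and let $(\xi^*,\eta^*)$ be the false minimum of $f_{\alpha_v,\beta_v}$, whose coordinates are negative. By (10), $x^*=x[\xi^*,\eta^*]$ is a local minimum of $V$. A nearby point with the same cost must have $(\bar\xi,\bar\eta)=(\xi^*,\eta^*)$ and $\pi(x)=\pi(x^*)$. By (3) it equals $x^*$, so the minimum is strict. ∎

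This result reduces a question in $n-1$ variables to one inequality per node. All the $\alpha_v$ are obtained in one pass from the sources, and all the $\beta_v$ in one pass from the sinks. If nothing is known about the parameters, the condition becomes purely topological.

**Corollary 6.1.** *Fix a tree, a valid EMP and the variances. The criterion $V$ is free of false local minima for all nonzero values of the true parameters if and only if there is no double node. In particular, this holds for every minimal EMP.*

*Proof.* If $\mathcal D=\emptyset$, apply Theorem 6.1. If $v\in\mathcal D$, then large enough parameters give $\alpha_v,\beta_v>4$, and $\Delta_v>0$ by (1). ∎

When several double nodes are well above the threshold, their signs can be reversed independently.

**Theorem 6.2.** *If $k\geq1$ double nodes satisfy $\min(\alpha_v,\beta_v)\ge48k$, then $V$ has at least $2^k$ strict local minima.*

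*Proof.* Fix a subset $\mathcal R$ of these $k$ nodes. We construct a strict local minimum of the form (7), with $\xi_v,\eta_v<0$ on $\mathcal R$ and $\xi_v=\eta_v=1$ elsewhere. The gain from an upstream source to $v$ is then negative exactly when $v\in\mathcal R$, so different subsets give different minima. The empty subset gives $\mathbf 1$.

*Step 1: a fixed point.* For each $v\in\mathcal R$, take $P'_v\in[P_v/2,P_v]$ and $Q'_v\in[Q_v/2,Q_v]$. Let $(\xi_v,\eta_v)$ be the false minimum of $\Phi_v(\cdot,\cdot\,;P'_v,Q'_v)$. Both $P'_v/s_v$ and $Q'_v/m_v$ are at least $24k$, so Lemma 4.1 and the hypothesis give
$$
0<1-\xi_v\eta_v<\frac1{8k},\qquad \max\{s_v,\,s_v|\eta_v|\}\le\frac{P_v}{8k},\qquad \max\{m_v,\,m_v|\xi_v|\}\le\frac{Q_v}{8k}. \tag{11}
$$
In particular, every product $G_{ji}=\prod_{i\prec l\prec j}\xi_l\eta_l$ lies in $[7/8,1]$.

Let $P^*_v$ and $Q_v^*$ be the parts of $P_v$ and $Q_v$ contributed by nodes outside $\mathcal R$. Since $P_i\le P_v$ for $i\prec v$, (11) gives $P_v^*\ge\frac78P_v$. Dually, $Q_v^*\ge\frac78Q_v$. Define
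$$
P''_v=\sum_{i\prec v}s_i\eta_iG_{vi},\qquad Q''_v=\sum_{j\succ v}m_j\xi_jG_{jv}.
$$
Then $P_v\ge P_v''\ge\frac78P_v^*-\frac18P_v\ge P_v/2$, and likewise for $Q_v''$. The continuous map $(P',Q')\mapsto(P'',Q'')$ thus sends a box into itself. By Brouwer's theorem it has a fixed point. Take the corresponding $\xi,\eta$ and set $x_{vu}=\xi_v\eta_u$.

*Step 2: $x$ is stationary.* We show by induction from the sources that $\bar U_v=\eta_vU_v$. If this holds at the in-neighbors $u$ of $v$, then $\sum_u\eta_u^2U_u=\sum_u\eta_u\bar U_u=P_v''$. Hence
$$
\bar U_v=s_v+\xi_vP_v'',\qquad U_v=s_v+\xi_v^2P_v'' .
$$
For $v\notin\mathcal R$ the claim follows at once. For $v\in\mathcal R$ it is the equation $\partial\Phi_v/\partial\eta=0$, because $P_v''=P'_v$. Dually, $\bar W_v=\xi_vW_v$. By (6), $x$ is stationary.

*Step 3: the Hessian is positive definite.* With $D_{ji}=(\phi_j-\phi_i)^2$, we have
$$
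H:=\frac12\frac{d^2}{d\epsilon^2}V(x^{\epsilon\phi})\Big|_{\epsilon=0}=\sum_{(i,j)\in\Pi}s_im_j\,x_{ji}(2x_{ji}-1)D_{ji}.
$$
Put $\kappa_{ji}=s_im_j|\xi_j\eta_i|$. Let $H_2$ be the sum of $\kappa_{ji}D_{ji}$ over the pairs with both ends in $\mathcal R$, and $H_1$ the same sum over the other pairs. The coefficient of $D_{ji}$ in $H$ is bounded below as follows:

- with no end in $\mathcal R$, we have $x_{ji}\ge7/8$ and the coefficient is at least $\kappa_{ji}/2$;
- with one end in $\mathcal R$, we have $x_{ji}\le-\frac78|\xi_j\eta_i|$ and it is at least $\kappa_{ji}/2$;
- with both ends in $\mathcal R$, we have $0<x_{ji}\le|\xi_j\eta_i|$ and it is at least $-\kappa_{ji}$.

Thus $H\ge H_1/2-H_2$.

Let $u\prec v$ both lie in $\mathcal R$. For $i\prec u$ and $j\succ v$ outside $\mathcal R$, we have $D_{vu}\le3(D_{vi}+D_{ji}+D_{ju})$. Average this inequality with the weights $s_im_j/(P_u^*Q_v^*)$. By (11), both $s_u|\eta_u|/P_u^*$ and $m_v|\xi_v|/Q_v^*$ are at most $1/(7k)$, so
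$$
\kappa_{vu}D_{vu}\le\frac3{7k}\sum_i\kappa_{vi}D_{vi}+\frac3{49k^2}\sum_{i,j}\kappa_{ji}D_{ji}+\frac3{7k}\sum_j\kappa_{ju}D_{ju}.
$$
Now sum over $u$ and $v$. On the right, a pair with one end in $\mathcal R$ occurs at most $k$ times, and a pair with no end in $\mathcal R$ at most $k^2$ times. Hence $H_2\le\frac37H_1$ and $H\ge H_1/14$.

If $H=0$, then $H_1=H_2=0$ and so $\pi(x^\phi)=\pi(x)$. By (3), $\phi$ is then constant. Therefore $x$ is a strict local minimum. ∎

## 7. When Does Descent Always Succeed?

The absence of false minima does not guarantee that a descent method reaches $\theta^0$, because the search may follow a valley that runs off to infinity. Such regions are known as spurious valleys (Venturi et al., 2019). For trees, the stronger property of global convergence can also be characterized.

**Theorem 7.1.** *Consider any tree with a valid EMP, under assumption (a). The gradient flow $\dot\theta=-\nabla V(\theta)$ converges to $\theta^0$ from every initial condition if and only if every internal node is a double node with $\Delta_v<0$.*

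*If some internal node is not double, then there is a nonempty open set of initial conditions from which no continuous path with nonincreasing cost converges to $\theta^0$.*

*Proof.* Suppose that $\mathcal D=\mathcal I$ and that all $\Delta_v<0$. Every edge is then a pair, so $V$ is radially unbounded. Let $x$ be a stationary point. By (9), $\hat x$ is stationary for $V^K$ for each cluster $K$. Lemma 5.2 shows that all entries of $\pi(x)$, and hence of $x$, are $0$ or $1$. If $x_{vu}=0$, then (6) gives $\partial V/\partial x_{vu}\le-2s_um_v<0$, a contradiction. So $\mathbf 1$ is the only stationary point, and convergence follows from LaSalle's invariance principle.

If some $v\in\mathcal D$ has $\Delta_v\ge0$, then $f_{\alpha_v,\beta_v}$ has a false stationary point $(\xi,\eta)$. By (10), $x[\xi,\eta]$ is a false stationary point of $V$, and the flow started there does not move.

Finally, suppose that an internal node $v$ is not measured; the case of a node that is not excited is dual. By (10), $V\ge(s_v+P_v)Q_v$ wherever $\bar\eta=0$. Therefore a continuous path with nonincreasing cost cannot leave the open set
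$$
\{x:\ \bar\eta(x)<0,\ \ V(x)<(s_v+P_v)Q_v\}.
$$
For small $\epsilon>0$ this set contains $x[-1/\epsilon,-\epsilon]$, whose cost is $s_vQ_v(1+\epsilon)^2$. Its closure does not contain $\mathbf 1$, since $\bar\eta(\mathbf 1)=1$. ∎

Minimal EMPs thus exclude false minima but, as soon as the tree has an internal node, they do not give global convergence. That property requires both an input and a sensor at every internal node.

## 8. What If the Data Are Finite?

In practice one minimizes $V_N$, not $V$. Under assumption (b), $V_N-|\mathcal C|$ converges almost surely to $V$, uniformly on compact sets. So any neighborhood of a strict local minimum from Section 6 contains a local minimum of $V_N$ for all large $N$.

The absence of false minima does not carry over so easily. Noise could conceivably turn a degenerate saddle into a minimum, or create a minimum far out in one of the valleys of Section 7. The next result excludes both possibilities.

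**Theorem 8.1.** *Consider any tree with a valid EMP, under assumptions (a) and (b). Suppose that $\Delta_v<0$ at every double node, as is the case for every minimal EMP. Then, almost surely, for all sufficiently large $N$ the criterion $V_N$ has exactly one local minimum in $\mathbb R^{n-1}$. This minimum is global and converges to $\theta^0$.*

*Proof.* Fix a realization for which the limits in (b) hold. We have $V_N=F_N\circ\pi$, where $F_N$ is a quadratic polynomial whose coefficients converge to those of $|\mathcal C|+\sum_\Pi s_im_j(\pi_{ji}-1)^2$.

The sets $\{F_N\le F_N(\mathbf 1)\}$ shrink to the point $\mathbf 1$. By (3), so do the sets $\{V_N\le V_N(\mathbf 1)\}$, and hence a global minimum exists for large $N$. Moreover, $V_N$ is eventually strictly convex on a fixed ball around $\mathbf 1$. It therefore suffices to prove that every sequence $x=x^{(N)}$ of local minima, with $N\to\infty$, has a subsequence converging to $\mathbf 1$. We pass to subsequences freely, and in particular take the zero set $Z$ to be constant.

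Let $g=\nabla F_N(\pi(x))$, so that
$$
g_{ji}=2s_im_j(x_{ji}-1)+o(1)\,(1+\|\pi(x)\|).
$$
The first- and second-order conditions along the curve $\epsilon\mapsto x^{\epsilon\phi}$ are
$$
\sum_\Pi g_{ji}x_{ji}(\phi_j-\phi_i)=0, \tag{12}
$$
$$
\sum_\Pi g_{ji}x_{ji}(\phi_j-\phi_i)^2+\omega^T(\nabla^2F_N)\,\omega\ge0, \tag{13}
$$
where $\omega_{ji}=x_{ji}(\phi_j-\phi_i)$.

*Step 1: the gains of the pairs are bounded.* Choose $\phi$ with $\phi_v-\phi_u=1$ on every edge. Then (12) reads
$$
\sum_\Pi d_{ji}s_im_j\,x_{ji}(x_{ji}-1)=o(1)\,(1+\|\pi(x)\|^2).
$$
So $\pi(x)$ is bounded, and we may assume that $\pi(x)\to\bar\pi$.

*Step 2: the limiting gains are $0$ or $1$.* Join the ends of every pair with $\bar\pi_{ji}\ne0$, and call the resulting components of $\mathcal V$ *blocks*. Call a pair *crossing* if its ends lie in different blocks. Crossing pairs have $\bar\pi_{ji}=0$.

Each block lies in one component of $\mathcal G-Z$, so $x_{ji}=z_j/z_i$ for every pair within a block. Any two nodes of a block are linked by a chain of pairs with nonzero limits. Hence there are nonzero numbers $\bar z_v$ such that $z_j/z_i\to\bar z_j/\bar z_i$ whenever $i$ and $j$ share a block.

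Let $N\to\infty$ in (12), with $\phi$ supported on a block $K$. The result says that the regular point $(\bar z_v/\bar z_u)_{(u,v)\in\mathcal E}$ is stationary for $V^K$. By Lemma 5.2, $\bar\pi_{ji}=1$ for all pairs within blocks. In particular, $z$ has constant sign on each block for large $N$.

If there is no crossing pair, (3) gives $x\to\mathbf 1$ and we are done.

*Step 3: there is no crossing pair.* Suppose that there is one, and let $\rho$ be the largest $|x_{ji}|$ over the crossing pairs. Then $\rho\to0$, and $g_{ji}\to-2s_im_j$ on these pairs. For large $N$ we have $\rho>0$, since $\rho=0$ would contradict Lemma 5.3. We may assume that $x_{ji}/\rho\to b_{ji}$ for every crossing pair, and these limits are not all zero.

For distinct blocks $K$ and $L$, put
$$
c_{KL}=\sum_{(i,j)\in\Pi,\ i\in K,\ j\in L}s_im_jb_{ji}.
$$
Each $x_{ji}$ is either $0$ or $z_j/z_i$, so the nonzero terms of this sum have the same sign. Hence some $c_{KL}$ is nonzero.

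Draw an arrow from $K$ to $L$ when $c_{KL}\ne0$. Such an arrow implies $z_j/z_i\to0$ for all $i\in K$ and $j\in L$, so the arrows form no directed cycle. There is therefore an arrow $K_0\to L_0$ such that no arrow enters $K_0$.

For $\phi$ constant on blocks we have $\omega=O(\rho)$. Dividing (12) and (13) by $\rho$ and passing to the limit gives
$$
\sum_{K\ne L}c_{KL}(\phi_L-\phi_K)=0,\qquad R(\phi):=\sum_{K\neq L}c_{KL}(\phi_L-\phi_K)^2\le0 .
$$
Let $\chi_K$ be the indicator vector of $K$. The first relation with $\phi=\chi_{K_0}$ gives $\sum_Lc_{K_0L}=0$, that is, $R(\chi_{K_0})=0$. Consequently
$$
R(\chi_{K_0}+\epsilon\chi_{L_0})=-2\epsilon\,c_{K_0L_0}+O(\epsilon^2).
$$
This is positive for a small $\epsilon$ of the appropriate sign, a contradiction. ∎

The theorem gives no explicit bound on the required $N$, and it does not cover the borderline case $\max_v\Delta_v=0$.

The results obtained so far lead to the following guidelines.

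1. To exclude false minima:
   - without prior knowledge of the parameters, use no double nodes;
   - with prior knowledge, keep $\Delta_v<0$ at each double node, for which $\alpha_v\beta_v<16$ suffices.
2. To obtain global convergence of the gradient flow of $V$, make every internal node double and keep $\Delta_v<0$.
3. If the data were collected with some $\Delta_v>0$, initialize the search with a consistent estimate. One is obtained by estimating the gains of the pairs by linear regression and applying (3), which holds equally for the unnormalized parameters.

## 9. Branches, Crosses and All Five-Node Trees

We now specialize to the networks studied by Mapurunga and Bazanella (2026). A network is *fully symmetric* if all input variances are equal, all noise variances are equal, and all modules have the same magnitude $a$. In that case
$$
\alpha_v=\sum_{i\in\mathcal B,\ i\prec v}a^{2d_{vi}},\qquad\beta_v=\sum_{j\in\mathcal C,\ j\succ v}a^{2d_{jv}} .
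$$
By (1), any double node produces a false minimum once $a>2$. Smaller magnitudes can suffice when a node has more ancestors or descendants.

**Proposition 9.1.** *Consider a fully symmetric branch with $n$ nodes in which every internal node is double.*

1. *If $a^2\le4/5$, the gradient flow of $V$ converges globally for every $n$. If $a^2>4/5$, then $V$ has a false local minimum for all large $n$.*
2. *If $a=1$, then $V$ has a false local minimum if and only if $n\ge10$, and it has at least $2^{\lfloor n/97\rfloor}$ strict local minima.*

*Proof.* We have $\alpha_v=\sum_{l=1}^{v-1}a^{2l}$ and $\beta_v=\sum_{l=1}^{n-v}a^{2l}$. If $a^2\le4/5$, both are less than $4$. If $a^2>4/5$, both exceed $4$ at the middle of a long branch. Item 1 follows from (1) and Theorems 6.1 and 7.1.

For $a=1$ we have $\alpha_v=v-1$ and $\beta_v=n-v$. If $n\le9$, their product is at most $16$. If $n\ge10$, then $\Delta_5=\Delta(4,n-5)>0$ by monotonicity. Finally, with $k=\lfloor n/97\rfloor\geq1$, there are $n-96k\ge k$ nodes with $\min(\alpha_v,\beta_v)\ge48k$, and Theorem 6.2 applies. ∎

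False minima can therefore occur even when every module attenuates its input.

A *cross* consists of one source feeding one internal node, which in turn feeds $d$ sinks. If the cross is fully symmetric and its internal node is double, then $(\alpha,\beta)=(a^2,da^2)$. For the five-node cross, Theorem 6.1 gives a false minimum exactly when
$$
243a^8>864a^4+1024a^2+256,
$$
that is, when $a$ exceeds a threshold of approximately $1.534$. For $a=1$ the condition reads $27d^2>544d+512$, which means $d\ge22$. Since $\Delta$ is symmetric, the inverted crosses have the same thresholds.

**Proposition 9.2.** *If $a^2\le(\sqrt{17}-1)/2$, then $V$ has no false local minimum for any fully symmetric five-node tree and any valid EMP. This bound is sharp.*

*Proof.* The product $\alpha_v\beta_v$ increases with $a$, so it suffices to consider the endpoint, where $a>1$ and $a^2+a^4=4$. A node with $l$ ancestors has $\alpha_v\le a^2+\dots+a^{2l}$, and dually for $\beta_v$. An internal node has at least one ancestor, at least one descendant, and at most four of these in total. Hence
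$$
\alpha_v\beta_v\le\max\{(a^2+a^4)^2,\ a^2(a^2+a^4+a^6)\}=16,
$$
and (1) applies. For larger $a$, take the five-node branch with all internal nodes double. Its middle node has $\alpha_v=\beta_v=a^2+a^4>4$. ∎

## 10. Conclusions

We have determined exactly when the asymptotic prediction error criterion of a state-space tree has false local minima. They can be caused only by internal nodes that are both excited and measured, and one polynomial inequality at each such node decides the matter. Below this threshold, the finite-data criterion also has a unique local minimum for all sufficiently long records. Well above it, the number of minima can grow exponentially, already for branches with unit gains.

Minimal EMPs were introduced to reduce the cost of an experiment, and they turn out to be free of false minima for all parameter values as well. Global convergence of the gradient flow, on the other hand, requires every internal node to be double and below the threshold. Our proofs rely on the uniqueness of paths and on each module having a single parameter, so other topologies and general transfer function modules are not covered.
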